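# Nonparametric estimation of the spectral density of a stationary Gaussian process sampled with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian process is observed on $[0,T]$ at times that react to the signal. Each time is an unknown, possibly randomized, function of the earlier observations, and the gaps lie between two fixed positive constants. The spectral density is positive and has Sobolev smoothness $\beta>1$. Above a frequency $\Omega$ it is a power law with unknown scale and unknown index $H\in(0,3/2)$. We assume either that the density of the times exceeds the Nyquist value $\Omega/\pi$, or that the times have some jitter. We first prove that the information separating two spectra $f$ and $g$ is of order $T\|f-g\|_{L^2}^2$, whatever the feedback. We deduce that maximum likelihood has mean integrated square error $O(T^{-2\beta/(2\beta+1)})$, uniformly over these sampling rules. No such rule allows a better rate, and without jitter the threshold $\Omega/\pi$ cannot be lowered.

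**Résumé.** On étudie un processus gaussien stationnaire dont chaque instant d'observation dépend, selon une règle inconnue, des valeurs déjà observées. Les pas restent compris entre deux constantes positives. La densité spectrale est positive, de régularité $\beta>1$, et suit au-delà de $\Omega$ une loi de puissance d'indice $H\in(0,3/2)$. Si la densité des instants dépasse $\Omega/\pi$, ou en présence de gigue, le maximum de vraisemblance atteint la vitesse minimax, uniformément en la règle.

## 1 Introduction

Let $X$ be a centered stationary Gaussian process in continuous time, with spectral representation
$$X(t)=\int_{\mathbb R}e^{it\xi}f^{1/2}(\xi)\,dW(\xi).$$
We observe times $0=t_0<t_1<\cdots$ in $[0,T]$ and the values $X_k=X(t_k)$. Our aim is to estimate $f$ when $t_{k+1}$ depends on $X_0,\dots,X_k$ in an unknown way and the mesh does not shrink.

Heartbeats are the guiding example. Bardet, Bertrand and Billat (2008) built a wavelet estimator for times that are independent of the process and whose mesh tends to zero. They singled out independence as their restrictive hypothesis, and they applied the method to the heart rate of marathon runners. In such a record, however, the instantaneous rate is the reciprocal of the gap between beats. The natural model is
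$$t_{k+1}=t_k+F(X_k).\tag{1}$$
When $F$ is injective, the times determine the values. One can therefore no longer condition on the times and treat the data as a Gaussian vector.

Feedback leaves the likelihood unchanged. The difficulty is to know whether that likelihood still separates different spectra. Two spectra give two forecasts of the signal, and a sampling rule could try to place each observation where these forecasts agree.

We show that it cannot keep doing so. We consider positive spectra of smoothness $\beta>1$ with a power-law tail above $\Omega$, and gaps bounded above and below. If the times are denser than $\Omega/\pi$, or have some jitter, then
$$cT\|f-g\|_{L^2}^2-C\ \le\ -2\log\int\sqrt{dP_f\,dP_g}\ \le\ \mathrm{KL}(P_f,P_g)\ \le\ CT\|f-g\|_{L^2}^2,$$
uniformly over the rules. The reason is that the difference of the forecasts is holomorphic in a half-plane. While the innovations stay small it barely changes, and it cannot have enough zeros to hold all the sampling times.

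Section 2 gives the precise hypotheses. Section 3 proves the inequality above. Section 4 reviews other methods and finds the minimax rate, including the cost of a departure from the spectral model. Section 5 treats parametric models, confidence sets and the rule (1).

## 2 Hypotheses and notation

For an even real function $h$, write $r_h(u)=\int e^{iu\xi}h(\xi)\,d\xi$ and
$$\|h\|=\|h\|_{L^2(\mathbb R)},\qquad \|h\|_\beta^2=\frac1{2\pi}\int(1+u^2)^\beta r_h(u)^2du,\qquad \|h\|_*=\sum_{m\in\mathbb Z}\sup_{[m,m+1]}|h|.$$
Note that $\|h\|\le\|h\|_*$. Fix $\Omega>0$, $\beta>1$, $Q>1$ and $0<H_-\le H_+<3/2$. The class $\mathcal F$ consists of the even continuous functions satisfying:

**(F1)** $\|f\|_\beta\le Q$, and $f\ge1/Q$ on $[-\Omega,\Omega]$.

**(F2)** $f(\xi)=\sigma_f^2|\xi|^{-p_f}$ for $|\xi|\ge\Omega$, where $\sigma_f^2\in[1/Q,Q]$ and $p_f=2H_f+1$ with $H_f\in[H_-,H_+]$.

We take $Q$ large enough that some $f_0\in\mathcal F$ satisfies (F1) with strict inequalities. A *sampling rule* is a sequence of probability kernels $(q_k)$, subject to:

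**(S)** Given $(t_j,X_j)_{j\le k}$, the time $t_{k+1}$ is drawn from $q_k(\cdot\mid(t_j,X_j)_{j\le k})$, independently of the rest of $X$. For every history, $0<\delta_0\le t_{k+1}-t_k\le\delta_1<\infty$.

The main results also need **one** of the following two conditions.

**(N)** For some $\nu>\Omega/\pi$, every interval $(s,s+u]\subset[0,\infty)$ contains at least $\nu u-C_0$ sampling times, whatever the observed values.

**(J)** Every kernel $q_k$ has a Lebesgue density bounded by $C_0$.

The positive constants $c,C,T_0$ depend only on the fixed numbers above. In particular they do not depend on the rule.

**Remark 2.1.**

- (S) allows deterministic, discontinuous and nonstationary rules with unlimited memory. It includes times independent of $X$. It excludes dependence on unobserved parts of the path.
- (N) holds whenever $\delta_1\Omega<\pi$, and requires no randomness.
- (J) holds if an arbitrarily small independent uniform error is added to each gap. The sampling may then be arbitrarily slow.
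- (F2) is the high-frequency behaviour of multiscale fractional models. Some tail model is necessary when the gaps are bounded below; see Theorem 4.1(ii).

A *design* is a finite $\delta_0$-separated set of times. On a design, put $\Sigma_f=(r_f(t_i-t_j))_{i,j}$. Let $m_k^f$ and $(\tau_k^f)^2$ be the Gaussian predictor of $X_k$ from $X_0,\dots,X_{k-1}$ and its error variance, computed as if the times were fixed. Let $\mathcal G_k$ be generated by $(t_j,X_j)_{j\le k}$ and $t_{k+1}$.

By (S) and induction, the law of $X$ given $\mathcal G_k$ is its usual Gaussian conditional law at the realized times. Hence, under $P_f$, the innovation
$$Z_k^f=(X_k-m_k^f)/\tau_k^f$$
is standard normal and independent of $\mathcal G_{k-1}$.

The index $n(s)=\max\{k:t_k\le s\}$ is a bounded stopping time. The likelihood ratio of the data is $L_g/L_f$, where $L_f$ is the $\mathcal N(0,\Sigma_f)$ density at $(X_0,\dots,X_{n(T)})$. The rule cancels, which is ignorability in the sense of Rubin (1976).

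## 3 Information in a path sampled with feedback

### Localization of covariance matrices

Choose $\Omega'>\Omega$, with $\Omega'<\pi\nu$ under (N). Let $\chi\in C_c^\infty(-\Omega',\Omega')$ be even and equal to $1$ on $[-\Omega,\Omega]$. Then
$$r_f=r_{\chi f}+\sigma_f^2k_{p_f},\qquad k_p(u)=\int e^{iu\xi}(1-\chi(\xi))|\xi|^{-p}d\xi.$$
Fix also a Schwartz function $\psi$, with spectrum in $(-\Omega',\Omega')$, such that $r_{\chi h}=r_{\chi h}*\psi$ for all $h$.

**Lemma 3.1.** *The functions $k_p$ and $\partial_pk_p$ are continuous in $(p,u)$, and are $O((1+|u|)^{-m})$ for every $m$. Their restrictions to $(0,\infty)$ extend holomorphically to $\operatorname{Re}z>0$, with modulus at most $C_m|z|^{-m}e^{\Omega'|\operatorname{Im}z|}$. The bounds are uniform for $p$ in compact subsets of $(1,\infty)$.*

**Proof.** Dominated convergence and $m$ integrations by parts give the first claim. After these integrations, the integral over $[-\Omega',\Omega']$ is entire and $O(e^{\Omega'|\operatorname{Im}z|})$. For the tails, use
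$$\int_{\Omega'}^\infty\xi^{-p-m}e^{\pm iu\xi}d\xi=\pm i\,e^{\pm i\Omega'u}\int_0^\infty(\Omega'\pm i\lambda)^{-p-m}e^{-\lambda u}d\lambda\qquad(u>0),$$
and the derivative of this identity in $p$. ∎

Fix $\kappa\in(1/2,1]$ and $\beta'$ with $\kappa+1/2<\beta'<\beta$, and put $\varpi(u)=(1+|u|)^{-\kappa}$. For a vector $x$ on a design and a function $\varphi$, write
$$[x]_s^2=\sum_jx_j^2\varpi(t_j-s)^2,\qquad[\varphi]_s^2=\int\varphi(t)^2\varpi(t-s)^2dt,\qquad r*x=\sum_jx_j\,r(\cdot-t_j).$$

**Lemma 3.2.** *For $f,g\in\mathcal F$, even $h$ and every design:*

1. *$cI\le\Sigma_f\le CI$ and $\|\Sigma_h\|_{\rm op}\le C\|h\|_*$.*
2. *$[\Sigma_f^{-1}x]_s\le C[x]_s$ and $[r_h*x]_s\le C\|h\|_{\beta'}[x]_s$.*
3. *$\sum_{|t_j-t|\ge R}|x_jr_f(t-t_j)|\le C(1+R)^{\kappa-\beta}[x]_t$ for $R\ge0$.*
4. *$|\sigma_f^2-\sigma_g^2|+|p_f-p_g|\le C\|f-g\|$. If the design is split into sets $I$ and $P$, the conditional covariance matrices of $X_I$ given $X_P$ under $f$ and $g$ differ by at most $C|I|\,\|f-g\|$ in operator norm.*

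**Proof.** By the inequalities of Ingham (1936), the integral of $|\sum x_je^{i\xi t_j}|^2$ is at most $C|x|^2$ over any unit interval, and at least $c|x|^2$ over $[-2\pi/\delta_0,2\pi/\delta_0]$. This gives 1.

Let $e_m=\sup_{[m,m+1]}|r_f|$. Lemma 3.1 and the identity $r_{\chi f}=r_{\chi f}*\psi$ give $\sum(1+|m|)^{2\beta}e_m^2\le C$. Cauchy–Schwarz then yields 3, and also $\sum(1+|m|)^\kappa e_m\le C$.

For 2 we use the conjugation argument of Combes and Thomas (1973). The weight $\varpi_A(u)=(A+|u|)^{-\kappa}$ is equivalent to $\varpi$ and satisfies
$$|\varpi_A(u)/\varpi_A(u')-1|\le(|u-u'|/A)^\kappa.$$
By Schur's test, conjugating $\Sigma_f$ by this weight changes it by at most $CA^{-\kappa}$ in operator norm. Taking $A$ large shows that $\Sigma_f^{-1}$ is bounded for the weight $\varpi(\cdot-s)$, and by duality for its reciprocal.

Next, the translates of $r_h\mathbf 1_{[m,m+1]}$ by the $t_j$ have bounded overlap. Thus
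$$[(r_h\mathbf 1_{[m,m+1]})*x]_s\le C(1+|m|)^\kappa\|r_h\|_{L^2[m,m+1]}[x]_s.$$
Summing over $m$ completes the proof of 2.

The first bound in 4 follows by comparing $\log f$ and $\log g$ on $[\Omega,2\Omega]$. It implies $\|r_{f-g}\|_\infty\le\|f-g\|_{L^1}\le C\|f-g\|$. The conditional variance of $b\cdot X_I$ is $\min_a\operatorname{Var}(b\cdot X_I-a\cdot X_P)$. The bound for the reciprocal weight, centered at each point of $I$, shows that the minimizer has $|a|_1\le C|b|_1$, because $2\kappa>1$. Inserting the minimizer for each spectrum into the problem for the other proves 4. ∎

### Can a rule follow the zeros of the forecast difference?

Fix $f,g\in\mathcal F$. Forecasts do not depend on scale, so we normalize $g$:
$$g^\circ=(\sigma_f^2/\sigma_g^2)\,g,\qquad h=f-g^\circ,\qquad\rho=\|h\|\le C\|f-g\|.$$
Lemma 3.2 applies to $g^\circ$, with $Q$ replaced by $Q^3$. On the past design $\{t_j\le s\}$, define
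$$w^s=\Sigma_f^{-1}(X_j)_j,\qquad\varphi_s=r_h*w^s,\qquad\Phi_s=r_{\chi h}*w^s,\qquad y^s=\Sigma_{g^\circ}^{-1}(\varphi_s(t_j))_j.$$
Then $\Sigma_{g^\circ}^{-1}(X_j)_j=w^s+y^s$. The difference of the two forecasts made at time $s$ is therefore
$$D_s=\varphi_s-r_{g^\circ}*y^s,$$
and it vanishes at the past sampling times. We use a local and a global measure of size:
$$U_s=\int_{s-\delta_1}^{s+\delta_1}\varphi_s(t)^2dt,\qquad V_s=[\Phi_s]_s^2+\rho^2[w^s]_s^2+\rho^2.$$

We have $\Phi_s=\Phi_s*\psi$ and $\varphi_s-\Phi_s=\sigma_f^2(k_{p_f}-k_{p_g})*w^s$, with $|p_f-p_g|\le C\rho$. Hence $\sum_m\varpi(m)^2\sup_{[s+m,s+m+1]}\varphi_s^2\le CV_s$, and Lemma 3.2 gives
$$U_s+[y^s]_s^2+\sup_{|t-s|\le\delta_1}D_s(t)^2\le CV_s.\tag{2}$$

The next statement is deterministic, and it is the central step.

**Proposition 3.1.** *For each $\eta>0$ there are $\ell\ge2\delta_1$ and $\gamma>0$ with the following property. Take any $f,g\in\mathcal F$ with $\rho>0$, any times with gaps in $[\delta_0,\delta_1]$, any observed values, and any $s\ge\ell$ with $U_s\ge\eta V_s$. Then*
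$$\operatorname{Leb}\{t\in(s,s+2\delta_1]:D_s(t)^2<\gamma U_s\}\le\frac1{2C_0}.\tag{3}$$
*If the times satisfy (N), then also*
$$\sum_{s<t_i\le s+\ell}D_s(t_i)^2\ge\gamma U_s.\tag{4}$$

**Proof.** Suppose that one of the two conclusions fails along a sequence with $\ell\to\infty$ and $\gamma\to0$. Translate $s$ to $0$, and divide $w^s,y^s,\varphi_s,\Phi_s,D_s$ by $U_s^{1/2}$.

*Step 1: passage to the limit.* By (2) and Lemma 3.2, the norms $[\,\cdot\,]_0$ of $\rho w^s$, $y^s$, $\Phi_s$ and $\Psi_s=r_{\chi g^\circ}*y^s$ are now bounded. Convolution with $\psi$ shows that $\Phi_s$ and $\Psi_s$ are entire and uniformly $O((1+|z|)e^{\Omega'|\operatorname{Im}z|})$.

Number the past times from the right. Along a subsequence:

- the past times converge to an infinite $\delta_0$-separated sequence $0\ge t_0>t_{-1}>\cdots$, and the future times converge too;
- $p_f\to p'$ and $p_g\to p$, both in $(1,4)$;
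- $\sigma_f^2(p_f-p_g)w_j^s\to a_j$ and $\sigma_f^2y_j^s\to b_j$, with $|a_j|+|b_j|=O(1+|t_j|)$;
- $\Phi_s\to\Phi$ and $\Psi_s\to\Psi$ locally uniformly in $\mathbb C$.

By Lemma 3.1, $\varphi_s$ and $D_s$ converge locally uniformly on $\mathbb R$ to
$$\varphi=\Phi+\frac{k_{p'}-k_p}{p'-p}*a,\qquad D=\varphi-\Psi-k_p*b.$$
Divided differences are read as derivatives when $p'=p$. Moreover $\int_{-\delta_1}^{\delta_1}\varphi^2=1$, and $D(t_j)=0$ for all $j\le0$.

*Step 2: $D$ vanishes on $(0,\infty)$.* By Lemma 3.1, $D$ extends holomorphically from this half-line to $\operatorname{Re}z>0$. It is $O((1+|z|)e^{\Omega'|\operatorname{Im}z|})$ on $\operatorname{Re}z\ge1$.

If (3) fails along the sequence, $D$ vanishes on a subset of $(0,2\delta_1]$ of positive measure, and hence on the half-line.

If (4) fails, $G(z)=D(1+z)$ has separated positive zeros $x_i$, at least $\nu R-O(1)$ of them below $R$. Suppose $G\not\equiv0$. Carleman's formula (Titchmarsh, 1939, §3.7) gives
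$$\sum_{1<x_i<R}\Big(\frac1{x_i}-\frac{x_i}{R^2}\Big)\le\frac1{2\pi}\int_1^R\Big(\frac1{y^2}-\frac1{R^2}\Big)\log|G(iy)G(-iy)|\,dy+\frac1{\pi R}\int_{-\pi/2}^{\pi/2}\log|G(Re^{i\theta})|\cos\theta\,d\theta+O(1).$$
The left side is at least $\nu\log R-O(1)$, and the right side is at most $(\Omega'/\pi)\log R+O(1)$. This contradicts $\Omega'<\pi\nu$.

*Step 3: $a=b=0$.* The transforms
$$\widehat D(z)=\frac1{2\pi}\int_{-\infty}^0D(t)e^{-izt}dt,\qquad\widehat a(z)=\sum_ja_je^{-izt_j},\qquad\widehat b(z)=\sum_jb_je^{-izt_j}$$
are holomorphic for $\operatorname{Im}z>0$. Since $\Phi-\Psi$ has spectrum in $[-\Omega',\Omega']$, the identity
$$\widehat D(z)=\frac{z^{-p'}-z^{-p}}{p'-p}\,\widehat a(z)-z^{-p}\,\widehat b(z)\tag{5}$$
holds for the distributional boundary values on $(\Omega',\infty)$. A holomorphic function whose boundary value vanishes on an interval is zero (Hörmander, 1990, §3.1). So (5) holds in the upper half-plane, with principal powers.

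At $z=i\lambda$, $\lambda>0$, all three transforms are real. Also, the transform of a nonzero sequence is asymptotic, as $\lambda\to\infty$, to a nonzero multiple of some $e^{\lambda t_j}$. We take imaginary parts in (5).

If $p'=p$, we obtain
$$\Big(\sin\frac{\pi p}2\,\log\lambda-\frac\pi2\cos\frac{\pi p}2\Big)\widehat a(i\lambda)+\sin\frac{\pi p}2\;\widehat b(i\lambda)=0.$$
Thus $a=0$, and $b=0$ unless $p=2$.

If $p'\ne p$, put $a'=a/(p'-p)$ and $b'=a'+b$. Then
$$\sin\frac{\pi p'}2\;\lambda^{-p'}\widehat{a'}(i\lambda)=\sin\frac{\pi p}2\;\lambda^{-p}\,\widehat{b'}(i\lambda).$$
The powers of $\lambda$ differ, so both sides vanish. Thus $a'=0$ unless $p'=2$, and $b'=0$ unless $p=2$.

In every case $\widehat D(z)=z^{-2}\widehat e(z)$ for a sequence $e\in\{0,-b,a',-b'\}$ whose vanishing implies $a=b=0$. Inverting gives
$$D(t)=-2\pi\sum_je_j(t_j-t)_+.$$
The equations $D(t_{-1})=0$, $D(t_{-2})=0,\dots$ now give $e_0=0$, $e_{-1}=0,\dots$ in turn.

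*Step 4.* Since $b=0$, Lemma 3.2(3) shows that $r_{g^\circ}*y^s\to0$ pointwise. Since also $a=0$, we get $D=\varphi=\Phi$. This entire function vanishes on a half-line, so it is zero. That contradicts $\int_{-\delta_1}^{\delta_1}\varphi^2=1$. ∎

### How often is the local size large enough?

The upper bound in the next lemma is the usual method of mixtures (see Abbasi-Yadkori et al., 2011). The lower bound uses an imaginary mixing parameter.

**Lemma 3.3.** *Let $M=\sum_kZ_kv_k$ be a finite sum in a separable real Hilbert space. Assume that $v_k$ is $\mathcal G_{k-1}$-measurable, and that $Z_k$ is $\mathcal G_k$-measurable, standard normal and independent of $\mathcal G_{k-1}$. If $\Gamma=\sum v_k\otimes v_k\le\vartheta I$ for a constant $\vartheta$, then each of the events*
$$\|M\|^2>2\operatorname{tr}\Gamma+4\vartheta x,\qquad\|M\|^2<\tfrac12\operatorname{tr}\Gamma-2\vartheta x$$
*has probability at most $e^{-x}$.*

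**Proof.** In finite dimension, successive conditioning gives
$$Ee^{\langle\zeta,M\rangle-\langle\zeta,\Gamma\zeta\rangle/2}=Ee^{i\langle\zeta,M\rangle+\langle\zeta,\Gamma\zeta\rangle/2}=1.$$
Integrate the first identity over $\zeta\sim\mathcal N(0,I/\vartheta)$ and the second over $\zeta\sim\mathcal N(0,I/(2\vartheta))$. Fubini's theorem applies because $\Gamma\le\vartheta I$. We find
$$E\,\frac{e^{\langle M,(\vartheta I+\Gamma)^{-1}M\rangle/2}}{\det(I+\Gamma/\vartheta)^{1/2}}=E\,\frac{e^{-\langle M,(2\vartheta I-\Gamma)^{-1}M\rangle/2}}{\det(I-\Gamma/(2\vartheta))^{1/2}}=1.$$
Hence
$$Ee^{(\|M\|^2-2\operatorname{tr}\Gamma)/(4\vartheta)}\le1,\qquad Ee^{(\operatorname{tr}\Gamma-2\|M\|^2)/(4\vartheta)}\le1.$$
These bounds extend to infinite dimension by projection and Fatou's lemma. Markov's inequality concludes. ∎

**Proposition 3.2.** *Assume (S), and let $T\ge1$ and $S_T=[T/2,3T/4]$. Then $E_f\int_0^TV_s\,ds\le CT\rho^2$. There are also positive constants $c_1,C_1,K$ such that, if $T\rho^2\ge C$, then with $P_f$-probability at least $1-4e^{-cT\rho^2}$,*
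$$\int_{S_T}U_s\,ds\ge c_1T\rho^2,\qquad\int_0^TV_s\,ds\le C_1T\rho^2,\qquad\int_{S_T}U_s\mathbf 1_{U_s>K}\,ds\le\frac{c_1}4T\rho^2.\tag{6}$$

**Proof.** Let $B$ be the lower Cholesky factor of $\Sigma_f$, and let $\pi_k$ be row $k$ of $B^{-1}$. This row depends only on $t_0,\dots,t_k$, and $w^s=\sum_{t_k\le s}Z_k^f\pi_k$. Therefore
$$\varphi_s(s+u)=\sum_kZ_k^fv_k(s,u),\qquad v_k(s,u)=\mathbf 1_{t_k\le s}\,(r_h*\pi_k)(s+u),$$
where $v_k$ is $\mathcal G_{k-1}$-measurable. For a deterministic set $E\subset[0,T]$, view this sum in $L^2(E\times[-\delta_1,\delta_1])$. Its squared norm is $\int_EU_s\,ds$. We bound the operator $\Gamma$ of Lemma 3.3.

*Trace.* By Lemma 3.2(1), $\sum_kv_k(s,u)^2$ is comparable to $\sum_{t_j\le s}r_h(s+u-t_j)^2$. Thus $\operatorname{tr}\Gamma\le C|E|\rho^2$. The intervals $s-t_j+[-\delta_1,\delta_1]$ cover $[0,s]$. So for $E=S_T$ and $T\rho^2\ge C$,
$$\operatorname{tr}\Gamma\ge cT\int_0^{T/2}r_h^2\ge cT(\rho^2-CT^{-2\beta})\ge c'T\rho^2.$$

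*Operator norm.* Interpolation gives $\|h\|_{\beta'}\le C\rho^\theta$ with $\theta=1-\beta'/\beta>0$. Given a vector $z$, put $x=Bz$. Then $\sum z_kv_k$ is the function $\varphi_s(s+u)$ built from the data $x$. By Lemma 3.2,
$$\Big\|\sum z_kv_k\Big\|^2\le C\rho^{2\theta}\int[x]_s^2\,ds\le C\rho^{2\theta}|z|^2.$$
So we may take $\vartheta=C\rho^{2\theta}$, which is bounded.

The same upper bounds hold for $\Phi_s(s+u)$ in $L^2([0,T]\times\mathbb R,\varpi(u)^2ds\,du)$. Also
$$\int_0^T[w^s]_s^2\,ds\le C\sum_{k\le n(T)}X_k^2\le C\sum_{k\le T/\delta_0}(Z_k^f)^2.$$
This proves the bound on the expectation. With Lemma 3.3 and a chi-square tail bound, it also proves the first two inequalities in (6).

For the third, note that $V_s$ varies by at most a constant factor between two consecutive sampling times. By (2), if $U_s>K$ then $V\ge cK$ on the whole gap containing $s$. When the second inequality in (6) holds, the set $\{s\in S_T:U_s>K\}$ is therefore covered by $m=\lfloor CT\rho^2/K\rfloor$ cells $[i,i+1]$.

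If $m=0$ there is nothing to prove. Otherwise, for large $K$, there are at most $(2eT/m)^m$ unions $E$ of $m$ cells. Apply Lemma 3.3 to each of them, with $x=m\log(2eT/m)+T\rho^2/K$. Outside an event of probability $e^{-T\rho^2/K}$, they all satisfy
$$\int_EU_s\,ds\le Cm\rho^2+C\rho^{2\theta}x\le CT\rho^2\,\frac{\log K}K,$$
because $\rho$ and $\rho^{2\theta}|\log\rho|$ are bounded. A large fixed $K$ gives the claim. ∎

### The information inequality

**Theorem 3.1.** *Assume (S), and either (N) or (J). For all $f,g\in\mathcal F$ and $T\ge1$, the laws of the data on $[0,T]$ satisfy*
$$cT\|f-g\|^2-C\ \le\ -2\log E_f\big[(L_g/L_f)^{1/2}\big]\ \le\ \mathrm{KL}(P_f,P_g)\ \le\ CT\|f-g\|^2.$$
*The last two inequalities need only (S).*

**Proof.** The middle inequality is Jensen's.

*Upper bound.* Put $d_k=m_k^f-m_k^g$. By Lemma 3.2, the conditional divergence at step $k$ is at most $C(d_k^2+\|f-g\|^2)$. We have $d_0=0$, and $d_k=D_s(t_k)$ for all $s\in[t_{k-1},t_k)$. So (2) gives $\sum_{k\le n(T)}d_k^2\le C\int_0^TV_s\,ds$, and Proposition 3.2 applies.

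*Lower bound.* We may assume that $T\|f-g\|^2$ exceeds a large constant. Let $\Lambda_s$ be the likelihood ratio of $g$ to $f$ at time $s$. The Hellinger affinity of the two normal laws at step $k$ is $\mathcal G_{k-1}$-measurable, and is at most
$$\exp\{-c\,d_k^2-c\log^2(\tau_k^f/\tau_k^g)\}.\tag{7}$$
The square root of the likelihood ratio, divided by the product of these affinities, is a martingale.

Suppose first that $\rho\le c_0\|f-g\|$, with $c_0$ small. Then $|\log(\sigma_f^2/\sigma_g^2)|\ge c\|f-g\|$, whereas $|\log(\tau_k^f/\tau_k^{g^\circ})|\le C\rho$. Hence $|\log(\tau_k^f/\tau_k^g)|\ge c\|f-g\|$ at every step. There are at least $T/\delta_1$ steps, so (7) gives the result.

Now let $\rho>c_0\|f-g\|$. Take $c_1,C_1,K$ from Proposition 3.2 and put $\eta=c_1/(4C_1)$. Then take $\ell,\gamma$ from Proposition 3.1. We may assume $T\ge4\ell$. Call $s\in S_T$ *good* if
$$\eta V_s\le U_s\le K.$$
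This event belongs to $\mathcal G_{n(s)}$. Write $I=\{i:s<t_i\le s+\ell\}$ and $\Delta_s=\sum_{i\in I}d_i^2$.

We first bound $\Delta_s$ from below at a good time. On the realized design, let $B_f$ and $B_{g^\circ}$ be the Cholesky factors of the conditional covariances of $X_I$ given the past. Their size is bounded and they are uniformly well conditioned. Lemma 3.2(4) thus gives $\|B_f-B_{g^\circ}\|_{\rm op}\le C\rho$. We have the algebraic identities
$$(D_s(t_i))_{i\in I}=B_{g^\circ}Z_I^{g^\circ}-B_fZ_I^f,\qquad Z_i^{g^\circ}-Z_i^f=\frac{d_i}{\tau_i^{g^\circ}}+\Big(\frac{\tau_i^f}{\tau_i^{g^\circ}}-1\Big)Z_i^f.$$
They imply, for every realization,
$$\Big(\sum_{i\in I}D_s(t_i)^2\Big)^{1/2}\le C\Delta_s^{1/2}+C\rho\,|Z_I^f|.\tag{8}$$

At a good time, $\rho^2\le U_s/\eta$. With conditional probability at least $c$, the next $\lfloor\ell/\delta_0\rfloor+1$ innovations are so small that the last term in (8) is at most $\frac12(\gamma U_s)^{1/2}$.

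Under (N), the left side of (8) is always at least $(\gamma U_s)^{1/2}$, by (4). Under (J), it is at least that large when $t_{n(s)+2}$ avoids the set in (3). This has probability at least $1/2$ given $\mathcal G_{n(s)}$ and the first innovation, and the later innovations are independent of it. In both cases,
$$P_f(\Delta_s\ge cU_s\mid\mathcal G_{n(s)})\ge c\qquad\text{at a good time }s.$$

Let $R=\Lambda_{s+\ell}/\Lambda_s$. Given $\mathcal G_{n(s)}$, $R$ has mean $1$, and $R^{1/2}e^{c\Delta_s}$ has mean at most $1$ by (7). Hölder's inequality with exponents $2,4,4$ gives
$$E_f[R^{1/2}\mid\mathcal G_{n(s)}]\le E_f[e^{-2c\Delta_s}\mid\mathcal G_{n(s)}]^{1/4}\le\exp(-c'U_s\mathbf 1_{s\text{ good}}).$$
The last step uses $U_s\le K$.

Iterate this bound over the points $s=T/2+o+j\ell$ of $S_T$. Then average over $o\in[0,\ell)$ and use Jensen's inequality:
$$E_f\Big[\Lambda_T^{1/2}\exp\Big(\frac{c'}\ell\int_{S_T}U_s\mathbf 1_{s\text{ good}}\,ds\Big)\Big]\le1.$$
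On the event (6), the integral is at least $c_1T\rho^2/2$. By Cauchy–Schwarz, the complementary event contributes at most $2e^{-cT\rho^2/2}$ to $E_f\Lambda_T^{1/2}$. Hence $E_f\Lambda_T^{1/2}\le Ce^{-cT\rho^2}$, which completes the proof. ∎

## 4 Estimation of the spectral density from a path sampled with feedback

### 4.1 Other existing methods

#### Periodograms and wavelets

Shapiro and Silverman (1960) introduced random sampling as a remedy for aliasing. Masry (1978) and Lii and Masry (1994) obtained nonparametric rates at a fixed sampling rate, for a known sampling law. Bardet, Bertrand and Billat (2008) and Bardet and Bertrand (2010) need no knowledge of that law and allow stationary increments, but their mesh tends to zero.

Srivastava and Sengupta (2010) showed that a minimum gap prevents identification of unrestricted spectra, although band-limited spectra can remain identifiable. Geoga and Beckman (2025) reduce aliasing with quadrature weights. In all these works the times are fixed or independent of the signal.

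#### Likelihood and endogenous times

Bachoc (2014) and Castruccio (2026) study parametric Gaussian likelihoods on irregular designs that do not depend on the field. Dependent observation schemes have been treated for Markov models (Duffie and Glynn, 2004; Aue, Hörmann and Ofner, 2026) and for high-frequency volatility (Li et al., 2014). Feizi, Goyal and Médard (2012) use rules of type (1) for signal acquisition.

Theorem 3.1 plays the role of an excitation condition in adaptive regression (Lai and Wei, 1982). Its use of a fixed conditional probability on each block is related to the small-ball method of Simchowitz et al. (2018). We know of no earlier published nonparametric rate for spectral estimation under unknown feedback at a fixed sampling rate.

### 4.2 Maximum likelihood and the minimax rate

The class $\mathcal F$ is compact for $\|\cdot\|_*$, so we may choose a measurable maximizer
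$$\widehat f_T\in\arg\max_{g\in\mathcal F}L_g.$$
This estimator does not use the sampling rule. Put $\varepsilon_T=T^{-\beta/(2\beta+1)}$. To allow tails that are not exact power laws, let $\mathcal F_\mu$ be the set of all spectral densities within $\|\cdot\|_*$-distance $\mu$ of $\mathcal F$. Thus $\mathcal F_0=\mathcal F$.

**Theorem 4.1.** *Let $T\ge T_0$ and $0\le\mu\le1$.*

**(i)** *For every rule satisfying (S), and either (N) or (J),*
$$\sup_{f\in\mathcal F_\mu}E_f\|\widehat f_T-f\|^2\le C\big(T^{-2\beta/(2\beta+1)}+\mu^2\big).$$

**(ii)** *For every rule satisfying (S) and every estimator $\widetilde f$, even one that knows the rule,*
$$\sup_{f\in\mathcal F_\mu}E_f\|\widetilde f-f\|^2\ge c\big(T^{-2\beta/(2\beta+1)}+\mu^2\big).$$

**(iii)** *For each $0<\nu<\Omega/\pi$, two distinct elements of $\mathcal F$ give the same law under the rule $t_k=k/\nu$. Hence the threshold in (N) cannot be lowered.*

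The proof of (i) follows the entropy method for likelihood ratios (see Wong and Shen, 1995). By Birman and Solomjak (1967), a Sobolev ball of order $\beta>1/2$ on a bounded interval has entropy $O(\varepsilon^{-1/\beta})$ in the uniform norm. The tail of $f$ is a Lipschitz function of two parameters for $\|\cdot\|_*$. Hence $\mathcal F$ has $\varepsilon$-nets for $\|\cdot\|_*$ of cardinality at most $\exp(C\varepsilon^{-1/\beta})$. Note that $\varepsilon_T^{-1/\beta}=T\varepsilon_T^2$.

**Lemma 4.1.** *Assume (S), and let $g_0\in\mathcal F$ and $T\ge T_0$. For even $h$ with $\|h\|_*\le c$,*
$$E_{g_0}(L_{g_0+h}/L_{g_0})^2\le e^{CT\|h\|_*^2}.\tag{9}$$
*Moreover, $W=\sup\{L_g/L_{g_0}:g\in\mathcal F,\ \|g-g_0\|_*\le\varepsilon_T\}$ satisfies $E_{g_0}W^2\le e^{CT\varepsilon_T^2}$.*

**Proof.** By Lemma 3.2(1), $\Sigma_{g_0+h}$ is positive definite on every design. The sequential construction of Section 2 therefore defines a probability law, even if $g_0+h$ changes sign. Thus $E_{g_0}[L_{g_0+h}/L_{g_0}]=1$.

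Expanding the determinant and the inverse gives
$$\log(L_{g_0+h}/L_{g_0})=S(h)+R(h),\qquad|R(h)|\le C\|h\|_*^2\,Y,$$
where $S$ is linear and continuous, and $Y=\sum_{k\le T/\delta_0}(1+(Z_k^{g_0})^2)$. We have $E_{g_0}e^{tY}\le e^{CtT}$ for $0\le t\le1/4$. By Cauchy–Schwarz, for small $\|h\|_*$,
$$E_{g_0}e^{S(h)}\le\big(E_{g_0}e^{S(2h)+R(2h)}\big)^{1/2}\big(E_{g_0}e^{|R(2h)|}\big)^{1/2}\le e^{CT\|h\|_*^2}.\tag{10}$$
A second application of Cauchy–Schwarz gives (9).

Take nets $\mathcal N_j$ of the ball at radii $2^{-j}\varepsilon_T$, with $\mathcal N_0=\{g_0\}$ and $\log|\mathcal N_j|\le C2^{j/\beta}T\varepsilon_T^2$. Link each point $g\in\mathcal N_j$ to a nearest point $g'\in\mathcal N_{j-1}$. Let $M_j$ be the maximum of $S(g-g')_+$ over these links. The supremum of $S(g-g_0)$ over the ball is at most $\sum_{j\ge1}M_j$. Hölder's inequality and (10) give
$$E_{g_0}e^{4\sum M_j}\le\prod_{j\ge1}\big(E_{g_0}e^{2^{j+2}M_j}\big)^{2^{-j}}\le\exp\Big(CT\varepsilon_T^2\sum_{j\ge1}2^{-j(1-1/\beta)}\Big).$$
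The series converges since $\beta>1$. The remainder $R$ is handled by Cauchy–Schwarz as before. ∎

**Proof of Theorem 4.1.** (i) First let $f\in\mathcal F$. For a point $g_0$ of an $\varepsilon_T$-net, put $\Lambda=L_{g_0}/L_f$. By Hölder's inequality, Theorem 3.1 and Lemma 4.1,
$$E_f(\Lambda W)^{1/2}\le\big(E_f\Lambda^{1/2}\big)^{1/2}\big(E_{g_0}W^2\big)^{1/4}\le Ce^{-cT\|f-g_0\|^2+CT\varepsilon_T^2}.\tag{11}$$
Summing over the net points with $\|g_0-f\|\ge x-\varepsilon_T$ gives
$$E_f\sup_{g\in\mathcal F,\ \|g-f\|\ge x}(L_g/L_f)^{1/2}\le Ce^{-cTx^2}\qquad(x\ge C\varepsilon_T).\tag{12}$$
Since $L_{\widehat f_T}\ge L_f$, the same quantity bounds $P_f(\|\widehat f_T-f\|\ge x)$.

For $f\in\mathcal F_\mu$, choose $\bar f\in\mathcal F$ with $\|f-\bar f\|_*\le\mu$. If $\mu\le c$, then (9) and Cauchy–Schwarz give
$$P_f(\|\widehat f_T-\bar f\|\ge x)\le Ce^{CT\mu^2-cTx^2}\qquad(x\ge C\varepsilon_T).$$
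Integrating in $x$ proves (i). If $\mu>c$, the claim follows from the boundedness of $\mathcal F$.

(ii) Place $m\asymp T^{1/(2\beta+1)}$ disjoint smooth bumps in $(0,\Omega)$, of width of order $1/m$ and height $am^{-\beta}$, and extend them evenly. For a small constant $a$, adding any subset of them to $f_0$ gives an element of $\mathcal F$.

The Varshamov–Gilbert lemma provides $e^{cm}$ such densities with mutual squared distances of order $a^2m^{-2\beta}$. By Theorem 3.1, their divergences are at most $Ca^2m$. For small $a$, Fano's lemma (Tsybakov, 2009, Chapter 2) gives the lower bound $c\varepsilon_T^2$.

For the term $\mu^2$ we use the obstruction noted by Srivastava and Sengupta (2010). Choose $h_0\ne0$ with $r_{h_0}$ even, smooth and compactly supported in $0<|u|<\delta_0$. Then $h_0$ is a Schwartz function, so $|h_0|\le Cf_0$ and $f_0+c\mu h_0\in\mathcal F_\mu$. This density has the same covariance matrix as $f_0$ on every design. The two laws of the data coincide, so one of the two risks is at least $c\mu^2$.

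(iii) Take a smooth even $h\ne0$, supported in $(-\Omega,\Omega)$ near $\pm\pi\nu$, and odd about $\pi\nu$ there. Then $r_h(k/\nu)=0$ for all integers $k$, and $f_0+ch\in\mathcal F$ for small $c$. ∎

**Remark 4.1.** The theorem gives the order of the risk, not its constant or a central limit theorem. It does not cover the critical density $\nu=\Omega/\pi$ without jitter, or processes that only have stationary increments.

## 5 Applications

### Parametric models, model selection and confidence sets

**Corollary 5.1.** *Assume (S), and either (N) or (J). Let $f\in\mathcal F$ and $T\ge T_0$.*

**(i)** *Let $(f_\theta)$ be a family in $\mathcal F$ indexed by a compact subset of $\mathbb R^d$, with*
$$c|\theta-\theta'|\le\|f_\theta-f_{\theta'}\|\le\|f_\theta-f_{\theta'}\|_*\le C|\theta-\theta'|.$$
*The maximum likelihood estimator in this family satisfies $E_{f_\theta}|\widehat\theta-\theta|^2\le C'/T$, where $C'$ does not depend on $\theta$ or on the rule.*

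**(ii)** *Let $\pi$ be a probability on a countable subset of $\mathcal F$, and let $\widetilde f$ maximize $\pi(g)^2L_g$. Then*
$$E_f\|\widetilde f-f\|^2\le C\inf_g\Big(\|g-f\|^2+\frac{1-\log\pi(g)}T\Big).$$

**(iii)** *Let $\bar L$ be the average of $L_g$ over the $\varepsilon_T$-net of Section 4.2, and let $0<\alpha<1$. The set $\{g\in\mathcal F:L_g\ge\alpha\bar L\}$ contains $f$ with probability at least $1-\alpha$. With probability at least $1-Ce^{-cT\varepsilon_T^2}$, all its elements satisfy*
$$\|g-f\|^2\le C\big(\varepsilon_T^2+T^{-1}\log(1/\alpha)\big).$$

**Proof.** (i) Repeat Lemma 4.1 and (11) within the family, with $T^{-1/2}$ in place of $\varepsilon_T$. Now $\log|\mathcal N_j|\le Cj$. A maximal $T^{-1/2}$-separated net has $O(k^d)$ points within distance $kT^{-1/2}$ of $f_\theta$. So (12) holds for $x\ge CT^{-1/2}$, and we integrate in $x$.

(ii) This is the argument of Barron and Cover (1991). Put $A(g)=E_f(L_g/L_f)^{1/2}$. The sum $\sum_g\pi(g)(L_g/L_f)^{1/2}/A(g)$ has mean one. Keeping only the term $\widetilde f$ and using Jensen's inequality gives, for every $g$,
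$$E_f[-\log A(\widetilde f)]\le-\log\pi(g)+\tfrac12\mathrm{KL}(P_f,P_g).$$
Apply Theorem 3.1 to both sides.

(iii) Coverage follows from $E_f[\bar L/L_f]=1$ and Markov's inequality, as in Robbins (1970). Applying (9) at the net point nearest to $f$ shows that $\bar L/L_f\ge e^{-CT\varepsilon_T^2}$, outside an event of probability $e^{-T\varepsilon_T^2}$. The bound on the size then follows from (12) and Markov's inequality. ∎

### Instantaneous heart rate

Let $X$ be the centered heart rate over a stationary stretch, and let the beats follow (1) for any measurable $F$ with values in $[\delta_0,\delta_1]$. The function $F$ may also depend on time and on all earlier beats. If $\delta_1\Omega<\pi$, then (N) holds, so Theorem 4.1 and Corollary 5.1 apply. No randomness in the beat mechanism and no model for $F$ are needed.

The marathon record of Bardet, Bertrand and Billat (2008) has gaps with mean $0.376$ s and standard deviation $0.01$ s. Taking $\delta_1=0.5$ s allows a nonparametric spectrum up to any frequency below $1$ Hz. This includes the cardiological bands from $0.04$ to $0.5$ Hz considered by Bardet and Bertrand (2010). We have not tested whether a given record fits (F1) and (F2). Theorem 4.1 gives the cost of a departure from them.
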